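# Sharing Gradients across Dissimilar LQR Systems: Which Collaboration Patterns Preserve Stability?

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized policy optimization for the Linear Quadratic Regulator (LQR), each of $N$ agents keeps its own gain and moves it along a weighted average of the agents' policy gradients. The risk of destabilizing a plant in this way has been attributed to differences between the plants. We show that it is governed by the weights. For a strongly connected weight matrix $W$, the shared gradient flow preserves stability for all plants **if and only if** $DW+W^\top D\succeq0$ for some positive diagonal $D$. If this fails, every collection of fully actuated plants with at least $r=\lfloor(\sqrt{8N+1}-1)/2\rfloor$ states loses stability in finite time from an open set of initial gains, even when the plants are identical. For first-order plants we give a criterion in terms of principal minors, and show that exactly $r$ inputs are needed, in the worst case, to expose an unsafe $W$. Finally, uniform averaging over mutual neighborhoods is safe for all plants exactly when the neighborhoods form a partition. Otherwise, scalar plants lose stability from almost every initial condition.

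## 1 Introduction

Kanakeri et al. [1] recently introduced PCPO, an algorithm in which agents with unknown LQR problems form clusters while learning personalized controllers. Each agent estimates a gradient at its own gain and steps along the average of the estimates in its neighborhood. Neighborhoods are pruned by comparing estimated optimal costs.

Until the clusters are resolved, the averages mix arbitrarily different plants. The authors warn that this can produce destabilizing gains, and they reset the shared iterates whenever a neighborhood changes. Their analysis of these iterates begins once clustering is correct. We ask about the period before that: *when does sharing gradients destabilize a plant, and is dissimilarity the cause?*

**Challenges.** The plants need not have a common stabilizer, so perturbation arguments around a nominal plant are unavailable. The shared dynamics generally have no potential function. Moreover, an agent's own gradient grows without bound as it approaches instability, so a locally unstable optimum does not imply that any plant becomes unstable. Our **contributions** are as follows.

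- **An exact test.** One linear matrix inequality characterizes the strongly connected weight matrices that are safe for all plants (Theorem 1). For fully actuated plants with at least $r$ states, safety does not depend on the plants at all.
- **Finite-time failure.** Violating the test causes actual loss of stability. This can happen from nearly optimal gains, with small steps and small gradient errors (Theorem 2).
- **A sharp dimension threshold.** Small plants tolerate more weight matrices. We give a criterion for first-order plants and determine the number of inputs at which this advantage disappears (Theorem 3).
- **Transitivity.** The averaging rule of PCPO is safe for all plants exactly when "being neighbors" is transitive (Theorem 4). A small change to the pruning step enforces this.

**Related Work.**

- **Federated LQR.** Wang et al. [2] and Lee and Matni [3] preserve stability while learning one common gain, under a small-heterogeneity assumption. We study personalized gains and place no bound on heterogeneity.
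- **Gradient mixing.** Our update has the form of the all-for-all method of Even et al. [4], who analyze $W=\Lambda\Lambda^\top$ for convex objectives by rewriting it as gradient descent. Labbi et al. [5] analyze a mixture of local and fully averaged updates for linear stochastic approximation. Both use particular positive semidefinite matrices. We allow asymmetric weights and obtain necessary and sufficient conditions.
- **Loss of stability under policy gradients.** Loss of stability has been shown for linear quadratic games [6] and for LQR with deficient excitation [7]. The argument in [6] uses an interaction matrix between critical modes, and our Lemma 7 is a local argument of the same kind. Those works concern a single plant. Here the plants are separate, fully excited, and coupled only through $W$.
- **Diagonal stability.** The sufficiency of our test is a classical Lyapunov argument [8]. We use the semidefinite alternative of Barker, Berman and Plemmons [9] and the rank bound of Barvinok and Pataki [10, 11]. Our margins are rank-restricted versions of Kraaijevanger's Hadamard-product criterion [12]. The proof of Theorem 3 is inspired by oscillation estimates for reflected processes [13].

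To our knowledge, the converse to the Lyapunov test for shared LQR gradients, its independence of the plants, the sharp threshold, and the transitivity criterion are new.

## 2 Problem Formulation

Agent $i\in[N]$ has a plant $(A_i,B_i,Q_i,R_i)$ with $n$ states and $m$ inputs. The pair $(A_i,B_i)$ is controllable, and $Q_i,R_i\succ0$. As in [1], the initial state is zero, the noise has identity covariance, and the cost is discounted by $\gamma$. Absorbing $\sqrt\gamma$ into $(A_i,B_i)$ and $\gamma/(1-\gamma)$ into $(Q_i,R_i)$, the cost of $u=-Kx$ becomes

$$
C_i(K)=\sum_{t\ge0}\operatorname{tr}\big[(F^t)^\top(Q_i+K^\top R_iK)F^t\big],\qquad F=A_i-B_iK. \tag{1}
$$

It is finite exactly on $\mathcal K_i=\{K:\rho(A_i-B_iK)<1\}$. Thus "stabilizing" means having finite discounted cost, and a gain outside $\mathcal K_i$ also destabilizes the unscaled plant. Without rescaling, (1) is the usual average cost, so our results cover that problem too. We write $\mathcal K=\prod_i\mathcal K_i$ and use Frobenius norms and inner products.

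Let $W\in\mathbb R^{N\times N}$ be nonnegative with positive diagonal. The shared update, with step size $\eta$ and estimation errors $e_j$, is

$$
K_i\leftarrow K_i-\eta\sum_jW_{ij}\big(\nabla C_j(K_j)+e_j\big). \tag{2}
$$

PCPO uses $W_{ij}=\mathbf 1\{j\in\mathcal N_i\}/|\mathcal N_i|$. Its neighborhoods are *mutual*: $i\in\mathcal N_i$, and $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$.

Large steps or errors can destabilize even a single agent. To isolate the effect of sharing, we study the flow

$$
\dot K_i=-\sum_jW_{ij}\nabla C_j(K_j). \tag{3}
$$

Let $[0,\tau)$ be the maximal interval on which a solution exists in $\mathcal K$. We call $W$ **safe** for a collection of plants if $\tau=\infty$ from every initial point. A trajectory **loses stability** if $\tau<\infty$ and $\max_i\rho(A_i-B_iK_i(t))\to1$ as $t\to\tau$.

**Assumption 1.** Every link $i\to j$ with $W_{ij}>0$ lies on a directed cycle. Equivalently, after reordering the agents, $W$ is a direct sum of irreducible matrices.

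This covers strongly connected networks and all mutual neighborhoods.

> **Problem 1 (Safe Gradient Sharing).** Characterize the matrices $W$ that are safe for all plants, and determine how the answer depends on the plants and their dimensions.

## 3 Description of the Test

**Building intuition.** Suppose all agents average all gradients, as in the first epoch of PCPO. Every gain receives the same correction $X$, so $K_i=K_i(0)+X$. Then (3) is the gradient flow of $N^{-1}\sum_iC_i(K_i(0)+X)$. This function is finite at $X=0$ and cannot increase. Hence the worst possible misclustering is safe. The natural generalization is

$$
DW+W^\top D\succeq0\quad\text{for some }D=\operatorname{diag}(D_1,\dots,D_N)\succ0. \tag{4}
$$

This is a semidefinite feasibility problem that involves no plant data.

**The margins.** Near a simple boundary point of $\mathcal K_i$, the gradient of $C_i$ is large and nearly parallel to the outward normal $\nu_i$. Agent $j$ then pushes agent $i$ inward with weight $W_{ij}\langle\nu_i,\nu_j\rangle$, which can be negative.

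For a real square matrix $M$, let $\kappa(M)$ be the smallest real eigenvalue of any of its principal submatrices. Define

$$
\kappa_d(W)=\min_{\text{unit }\nu_1,\dots,\nu_N\in\mathbb R^d}\kappa\Big(\big(W_{ij}\langle\nu_i,\nu_j\rangle\big)_{i,j}\Big),
\qquad
r=\max\Big\{d:\tfrac{d(d+1)}2\le N\Big\}.
$$

The minimum is attained by compactness, and $\kappa(W)=\kappa_1(W)\ge\kappa_2(W)\ge\cdots$.

**Transitive neighborhoods.** In epoch $l$, PCPO keeps a link when two cost estimates differ by at most $\Delta_l/2$, where the tolerance $\Delta_l$ halves in each epoch. The estimates $c$, $c+0.4\Delta_l$, $c+0.8\Delta_l$ therefore produce a path on three agents, which we will show is unsafe.

We propose to replace each neighborhood by its connected component after pruning. This preserves the clustering guarantee of [1, Theorem 1]. On the event used there, every estimate is within $\Delta_l/4$ of the corresponding optimal cost. Agents in one cluster are then always linked. Once $\Delta_l$ is at most half the smallest gap between optimal costs, no link joins different clusters.

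**Note on reinitialization.** PCPO also copies gains between neighbors when it resets. Copying is a separate operation, and our results concern only the averaging step.

## 4 Main Results

**Theorem 1 (Safe weight matrices).** *Under Assumption 1, the following are equivalent.*

- *(a) Condition (4) holds.*
- *(b) $\kappa_r(W)\ge0$.*
- *(c) $W$ is safe for every collection of plants of every size.*
- *(d) $W$ is safe for at least one collection with $n=m\ge r$ and all $B_i$ invertible.*

*Under (4), $\sum_iD_iC_i(K_i)$ is nonincreasing along (3).*

**Discussion.** If $W$ is safe for $N$ copies of one fully actuated plant with $r$ states, then it is safe for arbitrary plants. Conversely, no bound on heterogeneity can compensate for a failure of (4). The next theorem describes that failure.

**Theorem 2 (Loss of stability).** *Suppose $\kappa_d(W)<0$.*

1. *Every collection with $n=m\ge d$ and invertible $B_i$ loses stability from a nonempty open set of initial gains.*
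2. *The same holds for every collection with $\max\{n,m\}\ge d$, after suitable orthogonal changes of each agent's state and input coordinates.*
3. *For every $\xi>0$, there are plants with $n=1$, $m=d$, $A_i=0$, and a nonempty open set of initial gains with $C_i(K_i)\le(1+\xi)\min C_i$ for all $i$, from which (3) loses stability. From these gains, (2) also leaves $\mathcal K$ whenever $\eta$ and the errors are sufficiently small.*

**Discussion.** The coordinate changes in part 2 preserve optimal costs, so the separation metric of [1] cannot detect them. The open sets constructed in parts 1 and 2 lie near the stability boundary. Part 3 shows that good initial controllers are no protection.

**Theorem 3 (First-order plants and the sharp threshold).** *Let $n=1$, write $B_i=b_i^\top$, and set $M=(W_{ij}b_i^\top b_j)_{i,j}$.*

1. *If every principal minor of $M$ is positive, then $W$ is safe for these plants. If also $m=1$, the costs are bounded along each trajectory.*
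2. *If some principal minor of $M$ is negative, stability is lost from a nonempty open set of initial gains.*
3. *For every $N\ge3$, there is a row-stochastic $W$ satisfying Assumption 1 with $\kappa_{r-1}(W)>0>\kappa_r(W)$. It is safe for all first-order plants with fewer than $r$ inputs, and unsafe for some with $r$ inputs.*

**Discussion.** Consider three agents on a directed ring, each giving weight $1-a$ to itself and $a\in(0,1)$ to its successor. The principal minors of $W$ are $1-a$, $(1-a)^2$ and $(1-a)^3+a^3$, so scalar plants are safe for every $a$.

With two inputs, the ring is safe for all first-order plants exactly when $a\le2/3$. Indeed, $W+W^\top$ has eigenvalues $2$ and $2-3a$, while three unit vectors at mutual angles of $120^\circ$ give $\kappa_2(W)\le1-3a/2$.

Part 1 also shows that dissimilarity can help: first-order plants with mutually orthogonal $b_i$ are safe under every $W$.

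**Theorem 4 (Neighborhood averaging).** *Let $W=D^{-1}S$, where $S$ is symmetric and $D$ is positive diagonal. If $S\succeq0$, then $W$ is safe for all plants. Otherwise:*

1. *$\kappa_1(W)<0$, so Theorem 2 applies in every dimension.*
2. *For every collection of plants, the tuple of optimal gains is an unstable equilibrium of (3).*
3. *For every collection with $n=m=1$, almost every trajectory loses stability. The volume of the set of initial gains with $\tau>t$ decays exponentially in $t$.*

*For uniform averaging over mutual neighborhoods, with $S_{ij}=\mathbf 1\{j\in\mathcal N_i\}$, we have $S\succeq0$ if and only if the neighborhoods form a partition.*

**Discussion.** Unresolved clusters make the averaging flow of PCPO unsafe only by creating intransitive neighborhoods. This does not contradict the theorems of [1], which concern the local iterates and the shared iterates after clustering.

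More generally, consider row-normalized similarity weights $w(\hat C_i-\hat C_j)$ with $w$ even. They are safe for all plants and all cost estimates exactly when $w$ is a positive definite function. Gaussian and triangular windows qualify, whereas a hard threshold does not.

Partitions remain safe with finite steps, noisy gradients, and arbitrary switching.

**Proposition 5 (Finite steps and errors).** *Let $J=\sum_iC_i$ have initial value $J_0$. There is $\eta_0>0$, depending only on the plants and $J_0$, with the following property. Run (2) with $\eta\le\eta_0$ and any sequence of symmetric matrices $0\preceq W_k\preceq I$, such as averages over partitions. If the stacked errors satisfy $\|e^{(k)}\|\le1$ and $\eta\sum_k\|e^{(k)}\|^2\le2J_0$, then $J\le2J_0$ at every iterate.*

**Proof sketch for Theorems 1 and 2.** If (4) fails, duality and rank reduction produce unit vectors in $\mathbb R^r$ whose interaction matrix has a negative eigenvalue on some subset of agents. On a minimal subset, the left and right eigenvectors can both be made positive. We realize the unit vectors as boundary normals. The left eigenvector gives a weighted stability margin that must reach zero. The right eigenvector gives an explicit trajectory from the optimum to the boundary.

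**Proof sketch for Theorems 3 and 4.** For first-order plants, the closed-loop poles lie in a cube. Positive minors give a repelling linear function for each face, and we combine these functions into two barriers. One bounds the gains and the other bounds the distance to instability. For symmetric weights and scalar plants, an indefinite quadratic form separates trajectories exponentially, which cannot continue in a bounded domain.

## 5 Conclusion

We characterized the weight matrices under which shared LQR gradient flows preserve stability, and showed that transitivity is the exact requirement for neighborhood averaging. We have not obtained a criterion for a given collection of underactuated higher-order plants, or for fully actuated plants with $1<n<r$. We also leave open vanishing minors in Theorem 3, and the case $\kappa_r(W)=0$ without Assumption 1.

## References

1. V. Kanakeri, S. Bajaj, A. Verma, V. Gupta, A. Mitra. Harnessing data from clustered LQR systems: Personalized and collaborative policy optimization. arXiv:2511.17489, 2025.
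2. H. Wang, L. F. Toso, A. Mitra, J. Anderson. Model-free learning with heterogeneous dynamical systems: A federated LQR approach. arXiv:2308.11743, 2023.
3. J. Lee, N. Matni. Globally convergent federated LQR for heterogeneous dynamics. arXiv:2612.31165, 2026.
4. M. Even, L. Massoulié, K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097, 2022.
5. S. Labbi, P. Mangold, E. Moulines. Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555, 2026.
6. On policy gradient dynamics in linear quadratic games. arXiv:2612.18251, 2026.
7. K. Liu. Boundary collisions and weak excitation in LQR policy-gradient flows. arXiv:2610.00297, 2026.
8. E. Kaszkurewicz, A. Bhaya. *Matrix Diagonal Stability in Systems and Computation.* Birkhäuser, 2000.
9. G. P. Barker, A. Berman, R. J. Plemmons. Positive diagonal solutions to the Lyapunov equations. *Linear and Multilinear Algebra* 5, 1978.
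10. A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry* 13, 1995.
11. G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research* 23, 1998.
12. J. F. B. M. Kraaijevanger. A characterization of Lyapunov diagonal stability using Hadamard products. *Linear Algebra and its Applications* 151, 1991.
13. A. Bernard, A. El Kharroubi. Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$. *Stochastics and Stochastics Reports* 34, 1991.
14. J. Bu, A. Mesbahi, M. Fazel, M. Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921, 2019.
15. M. Fiedler, V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal* 12, 1962.

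## A Properties of the LQR Cost and the Margins

**Notation and known facts.** Vector inequalities are entrywise. A *P-matrix* is a matrix whose principal minors are all positive. We use three published facts.

- **(F1)** The cost (1) is analytic on its stabilizing set, has compact sublevel sets, and has a positive definite Hessian at its minimizer [14].
- **(F2)** If $P$ is a P-matrix and $x\ne0$, then $x_i(Px)_i>0$ for some $i$ [15]. By Ville's theorem of the alternative, there is therefore $y>0$ with $P^\top y>0$.
- **(F3)** If $N$ linear equations have a positive semidefinite solution, they have one of rank $s$ with $s(s+1)/2\le N$ [10, 11].

**Boundary behavior.** Call $K^\circ$ a *wall point* if $A-BK^\circ$ has an algebraically simple eigenvalue $s\in\{\pm1\}$ and all its other eigenvalues lie in the open unit disc. Let $v,w$ be right and left eigenvectors for $s$, with $w^\top v=1$. Controllability gives $B^\top w\ne0$. The *normal* at $K^\circ$ is

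$$
\Xi=-s\,B^\top wv^\top/\|B^\top wv^\top\|.
$$

**Lemma 6 (Gradients near a wall).** *Near a wall point, the stabilizing set is $\{\delta>0\}$ for a smooth function $\delta$ with $\delta(K^\circ)=0$ and $\nabla\delta(K^\circ)=-\Xi$. As $K\to K^\circ$ through stabilizing gains, $\|\nabla C\|\to\infty$ and $\nabla C/\|\nabla C\|\to\Xi$.*

*Proof.* The simple eigenvalue $\lambda(K)$ and its spectral projector $\Pi(K)$ are analytic near $K^\circ$, and $\nabla\lambda(K^\circ)=-B^\top wv^\top$. Take $\delta=(1-s\lambda)/\|B^\top wv^\top\|$.

Substituting $F^t=\lambda^t\Pi+F^t(I-\Pi)$ in (1) gives

$$
C=\frac{a}{1-\lambda^2}+h,\qquad a=\operatorname{tr}\big[\Pi^\top(Q+K^\top RK)\Pi\big]>0.
$$

The remainder $h$ is smooth near $K^\circ$, because $F(I-\Pi)$ and $\lambda F(I-\Pi)$ have spectral radius below one there. Hence

$$
\nabla C=\frac{2a\lambda\nabla\lambda}{(1-\lambda^2)^2}+O\Big(\frac1{1-\lambda^2}\Big).
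$$

Since $\lambda\nabla\lambda$ tends to a positive multiple of $\Xi$, both limits follow. ∎

**Lemma 7 (Escape).** *Let $\mathcal I\subseteq[N]$ be nonempty. Let $K_i^\circ$ be a wall point with normal $\Xi_i$ for $i\in\mathcal I$, and let $K_i^\circ\in\mathcal K_i$ otherwise. Suppose $y>0$ and $\kappa<0$ satisfy*

$$
\sum_{i\in\mathcal I}y_iW_{ij}\langle\Xi_i,\Xi_j\rangle=\kappa y_j\qquad(j\in\mathcal I).
$$

*Then there is an open ball $\mathcal U$ around $K^\circ$ such that every trajectory of (3) starting in $\mathcal U\cap\mathcal K$ loses stability. If $\mathcal K$ is convex, every run of (2) starting there, with $\eta>0$ and $\|e_j\|\le1$, leaves $\mathcal K$ in finitely many steps.*

*Proof.* Define

$$
L(K)=\sum_{i\in\mathcal I}y_i\delta_i(K_i),\qquad \Lambda(K)=\sum_{j\in\mathcal I}y_j\|\nabla C_j(K_j)\|,
$$

and let $V(K,e)$ have components $-\sum_jW_{ij}(\nabla C_j(K_j)+e_j)$. Let $K,K'\to K^\circ$ with $K\in\mathcal K$. The errors and the gradients of agents outside $\mathcal I$ stay bounded. Lemma 6 therefore gives $\Lambda(K)\to\infty$, $\|V\|=O(\Lambda)$, and

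$$
\langle\nabla L(K'),V(K,e)\rangle=(\kappa+o(1))\Lambda(K).
$$

Hence there are $c>0$ and a closed ball $\mathcal B$ of radius $\varepsilon$ around $K^\circ$ such that

$$
\langle\nabla L(K'),V(K,e)\rangle\le-1-c\|V(K,e)\|\qquad(K\in\mathcal B\cap\mathcal K,\ K'\in\mathcal B). \tag{5}
$$

Choose $\mathcal U$ so that $\|K-K^\circ\|+|L(K)|/c<\varepsilon$ on $\mathcal U$. Since $L>0$ on $\mathcal B\cap\mathcal K$, integrating (5) shows that, while a trajectory stays in $\mathcal B$,

$$
\text{elapsed time}+c\cdot\text{path length}\le L(K(0)). \tag{6}
$$

A trajectory starting in $\mathcal U\cap\mathcal K$ therefore stays in $\mathcal B$, has $\tau<\infty$, and converges. By maximality, its limit lies on $\partial\mathcal K$.

If $\mathcal K$ is convex and all iterates of (2) remained in $\mathcal K$, so would their linear interpolation. Applying (5) with $K$ the latest iterate and $K'$ the interpolated point would give (6) for all time, which is impossible. ∎

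The ball $\mathcal U$ depends on the plants outside $\mathcal I$ only through a radius on which their gains are stabilizing and a bound on their gradients there.

**Lemma 8 (Principal eigenvalues).** *Let $M$ be a real square matrix and $\kappa=\kappa(M)$.*

1. *If $t<\kappa$, then $M-tI$ is a P-matrix. If $M$ has a negative principal minor, then $\kappa<0$.*
2. *There are a set $\mathcal I$ and signs $\sigma_i$ such that $(\sigma_i\sigma_jM_{ij})_{i,j\in\mathcal I}$ has strictly positive right and left eigenvectors for $\kappa$.*

*Proof.* Each principal minor of $M-tI$ is positive for very negative $t$ and has no zero below $\kappa$. This proves part 1.

Choose a minimal $\mathcal I$ for which $P=M_{\mathcal I\mathcal I}-\kappa I$ is singular. The case $|\mathcal I|=1$ is immediate. Otherwise, the proper principal minors of $P$ are nonnegative by part 1 and nonzero by minimality. Thus $\operatorname{adj}P$ has positive diagonal and rank one. Write $\operatorname{adj}P=xy^\top$. Then $Px=0$, $y^\top P=0$, and $x_iy_i>0$ for every $i$. Take $\sigma_i=\operatorname{sign}x_i$. ∎

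Apply part 2 to a minimizer in the definition of $\kappa_d=\kappa_d(W)$, and absorb the signs into the $\nu_i$. We obtain a set $\mathcal I$, unit vectors $\nu_i\in\mathbb R^d$, and $x,y>0$ such that, for $i,j\in\mathcal I$,

$$
\sum_{j'\in\mathcal I}W_{ij'}\langle\nu_i,\nu_{j'}\rangle x_{j'}=\kappa_dx_i,
\qquad
\sum_{i'\in\mathcal I}y_{i'}W_{i'j}\langle\nu_{i'},\nu_j\rangle=\kappa_dy_j. \tag{7}
$$

**Lemma 9 (Variational form).** *We have $\kappa_d(W)\le t$ if and only if there are $g_1,\dots,g_N\in\mathbb R^d$, not all zero, with $\sum_jW_{ij}\langle g_i,g_j\rangle\le t\|g_i\|^2$ for every $i$.*

*Proof.* If $\kappa_d\le t$, use (7) and take $g_i=x_i\nu_i$ on $\mathcal I$ and $g_i=0$ elsewhere.

If $t<\kappa_d$, write any nonzero tuple as $g_i=x_i\nu_i$ with unit $\nu_i$. By Lemma 8, $(W_{ij}\langle\nu_i,\nu_j\rangle)-tI$ is a P-matrix. By (F2), the inequality fails for some $i$. ∎

In particular, multiplying the rows of $W$ by positive numbers preserves the sign of $\kappa_d(W)$.

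## B Proof of Theorem 1

**(a) implies (c).** The Gram matrix of the gradients is positive semidefinite, so

$$
\frac d{dt}\sum_iD_iC_i=-\frac12\sum_{i,j}(DW+W^\top D)_{ij}\langle\nabla C_i,\nabla C_j\rangle\le0.
$$

By (F1), the trajectory stays in a compact subset of $\mathcal K$, and $\tau=\infty$.

**(c) implies (d)** trivially. **(d) implies (b)** by Theorem 2(1), which is proved independently below.

**(b) implies (a).** Suppose (4) fails. By Assumption 1, it fails for some irreducible block $W'$. We claim that some $X\succeq0$ has $(W'X)_{ii}<0$ for every $i$ in the block.

Otherwise, separate the convex cone $\{\operatorname{diag}(W'X):X\succeq0\}$ from the open negative orthant. This gives a nonzero diagonal $D\succeq0$ with $\operatorname{tr}(DW'X)\ge0$ for all $X\succeq0$, that is, $DW'+W'^\top D\succeq0$. If $D_j=0$, the $j$th diagonal entry of this matrix vanishes. Its $j$th column then vanishes, so $D_iW'_{ij}=0$ for all $i$. Thus the support of $D$ is closed under following links. Irreducibility forces $D\succ0$, a contradiction.

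By (F3), we can keep the values $(W'X)_{ii}$ and take $X$ of rank at most $r$. Write $X_{ij}=\langle g_i,g_j\rangle$ with $g_i\in\mathbb R^r$, and set $g_i=0$ outside the block. Lemma 9 gives $\kappa_r(W)<0$. ∎

## C Proof of Theorem 2

Take $\mathcal I,\nu_i,x,y$ from (7). For parts 1 and 2, Lemma 7 reduces the task to finding wall points with $\langle\Xi_i,\Xi_j\rangle=\langle\nu_i,\nu_j\rangle$ on $\mathcal I$.

**Part 1.** Regard the $\nu_i$ as vectors in $\mathbb R^n$. Choose a unit vector $u$ with $c_i=u^\top B_i^{-1}\nu_i\ne0$ for all $i\in\mathcal I$. Set

$$
s_i=-\operatorname{sign}c_i,\qquad w_i=B_i^{-\top}u/c_i,\qquad K_i^\circ=B_i^{-1}(A_i-s_i\nu_iw_i^\top).
$$

The closed-loop matrix is $s_i\nu_iw_i^\top$, and $w_i^\top\nu_i=1$. So $K_i^\circ$ is a wall point with normal $u\nu_i^\top$, as required.

**Part 2.** Pole placement gives each plant a wall point with spectrum $\{1,0,\dots,0\}$. Its normal is $pq^\top$ for some unit vectors $p,q$. For orthogonal $U,V$, the change

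$$
(A,B,Q,R,K)\mapsto(VAV^\top,\ VBU^\top,\ VQV^\top,\ URU^\top,\ UKV^\top)
$$

preserves costs and sends this normal to $(Up)(Vq)^\top$. For a fixed unit vector $u$, we can therefore make the normal of agent $i$ equal to $u\nu_i^\top$ if $n\ge d$, or to $\nu_iu^\top$ if $m\ge d$.

**Part 3.** Write the gains as column vectors $k_i\in\mathbb R^d$. Put $g_i=x_i\nu_i$ for $i\in\mathcal I$, and $v_i=-\sum_{j\in\mathcal I}W_{ij}g_j$ for all $i\in[N]$. By (7), $q_i:=g_i^\top v_i=-\kappa_dx_i^2>0$ on $\mathcal I$. Give these agents the plants

$$
A_i=0,\qquad B_i=\frac{g_i^\top}{q_i},\qquad Q_i=q_i,\qquad R_i=\frac{g_ig_i^\top}{q_i}+I-\frac{v_iv_i^\top}{\|v_i\|^2}.
$$

Then $R_i\succ0$ and $R_iv_i=g_i$. Since $C_i(k)=(q_i+k^\top R_ik)/(1-(g_i^\top k/q_i)^2)$, for $0\le s<1$ we get

$$
C_i(sv_i)=q_i\frac{1+s^2}{1-s^2},\qquad \nabla C_i(sv_i)=\frac{4s}{(1-s^2)^2}\,g_i.
$$

Moreover, $v_i$ is a wall point with normal $\nu_i$.

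Give every other agent the plant $(0,\theta u^\top,\theta,\theta I)$, where $u$ is a unit vector and $\theta>0$ is small. Its cost is $\theta(1+\|k\|^2)/(1-\theta^2(u^\top k)^2)$, which extends smoothly to the zero function at $\theta=0$. Lemma 7 gives one ball $\mathcal U$ around $v=(v_i)$ that works for all small $\theta$.

At $\theta=0$, the flow has the exact solution

$$
k_i(t)=s(t)v_i,\qquad \dot s=\frac{4s}{(1-s^2)^2}.
$$

Choose $s_1<1$ with $s_1v\in\mathcal U$. Choose $s_0\in(0,s_1)$ so small that $C_i(s_0v_i)<(1+\xi)C_i(0)$ for all $i$ and all small $\theta>0$. Note that $C_i(0)=\min C_i$.

The exact solution travels from $s_0v$ to $s_1v$ in finite time, along a compact segment near which the vector field is smooth. We now use continuous dependence and the convergence of Euler's method with small errors. For small $\theta>0$, the flow from any point sufficiently near $s_0v$ enters $\mathcal U\cap\mathcal K$, and so does (2) when $\eta$ and the errors are small. The set $\mathcal K$ is a product of slabs and hence convex. Lemma 7 completes the proof. ∎

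## D Proof of Theorem 3

### D.1 Positive minors imply safety

Fix a trajectory. The letter $c$ denotes positive constants that do not depend on time. Put

$$
f_i=b_i^\top k_i-A_i\in(-1,1),\qquad \delta_i=1-|f_i|,\qquad p_i=Q_i+k_i^\top R_ik_i.
$$

Then $C_i=p_i/(1-f_i^2)$ and $\nabla C_i=\alpha_ib_i+h_i$, where

$$
\alpha_i=\frac{2p_if_i}{(1-f_i^2)^2},\qquad h_i=\frac{2R_ik_i}{1-f_i^2}.
$$

Consequently,

$$
\dot f=-M\alpha-u,\qquad \|u\|\le c\|h\|. \tag{8}
$$

A *face* $\varphi=(\mathcal I,\sigma)$ consists of a subset $\mathcal I\subseteq[N]$ and signs on it. For nonempty $\mathcal I$, the matrix $(\sigma_iM_{ij}\sigma_j)_{i,j\in\mathcal I}$ is a P-matrix. By (F2), choose $y^\varphi>0$ with $\sum_{i\in\mathcal I}y_i^\varphi\sigma_iM_{ij}\sigma_j\ge1$ for all $j\in\mathcal I$. Define

$$
\ell_\varphi=\sum_{i\in\mathcal I}y_i^\varphi(1-\sigma_if_i),\qquad s_\varphi=\sum_{i\in\mathcal I}(1-\sigma_if_i),
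$$

both equal to zero for the empty face. If $y_-$ and $y_+$ are the smallest and largest of all the $y_i^\varphi$, then $y_-s_\varphi\le\ell_\varphi\le y_+s_\varphi$. For $j\notin\mathcal I$, let $\varphi+j$ be the face obtained by adding $j$ with the current sign of $f_j$ (either sign if $f_j=0$). Then $s_{\varphi+j}=s_\varphi+\delta_j$.

If $s_\varphi<1$, then $\sigma_i\alpha_i=|\alpha_i|$ on $\mathcal I$, and (8) yields

$$
\dot\ell_\varphi\ge\sum_{j\in\mathcal I}|\alpha_j|-c_0\sum_{j\notin\mathcal I}|\alpha_j|-c_0\|h\| \tag{9}
$$

for a fixed constant $c_0$. We will use that a minimum of finitely many smooth functions of time is locally Lipschitz. At almost every time, its derivative equals that of any function attaining the minimum.

**Step 1: the gains are bounded on bounded time intervals.** Define

$$
\beta_0=0,\qquad \beta_{a+1}=\beta_a+y_+(\beta_a/y_-+\varepsilon)+\varepsilon.
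$$

These numbers are proportional to $\varepsilon$, so we can fix $\varepsilon>0$ with $\beta_N<y_-$. Let

$$
\Phi=\min_\varphi\big(\ell_\varphi-\beta_{|\mathcal I|}\big)\in[-\beta_N,0],
$$

where the minimum includes the empty face.

A minimizing face has $s_\varphi\le\beta_{|\mathcal I|}/y_-<1$. It also has $\delta_j>\varepsilon$ for all $j\notin\mathcal I$, since otherwise

$$
\ell_{\varphi+j}-\beta_{|\mathcal I|+1}\le y_+(\beta_{|\mathcal I|}/y_-+\varepsilon)-\beta_{|\mathcal I|+1}<-\beta_{|\mathcal I|}\le\Phi.
$$

With $z=1+\|k\|^2$, it follows that $|\alpha_j|\le cz$ for $j\notin\mathcal I$.

Next, $\|h_i\|^2\le cp_i/(1-f_i^2)^2$. This is at most $c|\alpha_i|$ if $|f_i|\ge1/2$, and at most $cz$ otherwise. Thus $\|h\|^2\le c(\|\alpha\|_1+z)$. By (9) and Young's inequality, almost everywhere,

$$
\dot\Phi\ge\|\alpha\|_1-cz-c\|h\|\ge\|h\|^2/c-cz.
$$

Since $\Phi$ is bounded, $\int_0^t\|h\|^2\le c+c\int_0^tz$.

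The matrix $M$ is invertible and $f$ is bounded, so integrating (8) gives $\|\int_0^t\alpha\|\le c+c\int_0^t\|h\|$. Since

$$
k_i(t)=k_i(0)-\sum_jW_{ij}\Big(b_j\int_0^t\alpha_j+\int_0^th_j\Big),
$$

we obtain $\|k(t)\|\le c+c\int_0^t\|h\|$. By Cauchy–Schwarz,

$$
z(t)\le c(1+t)\Big(1+\int_0^tz\Big).
$$

Grönwall's inequality completes this step.

**Step 2: bounded gains stay away from the boundary.** Suppose $k$ is bounded on $[0,\tau)$, and let $\delta=\min_i\delta_i$. For some constant $c_1$,

$$
\|h\|\le\frac{c_1}\delta,\qquad |\alpha_j|\le\frac{c_1}{\delta_j^2},\qquad |\alpha_j|\ge\frac1{c_1\delta_j^2}\ \text{ if }\delta_j\le\tfrac12.
$$

Choose $\Gamma>1$ with $Nc_0c_1/\Gamma^2\le1/(2c_1)$, and set

$$
\omega=\frac{y_-}{y_+(\Gamma+1)},\qquad \Psi=\min_{\varphi:\,\mathcal I\ne\emptyset}\omega^{|\mathcal I|}\ell_\varphi.
$$

For a minimizing face and $j\notin\mathcal I$, comparison with $\varphi+j$ gives $\omega y_+(s_\varphi+\delta_j)\ge y_-s_\varphi$. Hence $\delta_j\ge\Gamma s_\varphi\ge\Gamma\delta$. In particular, $\delta$ is attained inside $\mathcal I$.

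We also have $\delta\le s_\varphi\le\Psi/(\omega^Ny_-)$. So there is $\psi_0>0$ such that, whenever $\Psi\le\psi_0$, we have $s_\varphi\le1/2$ and (9) gives

$$
\dot\ell_\varphi\ge\frac1{\delta^2}\Big(\frac1{2c_1}-c_0c_1\delta\Big)>0.
$$

Therefore $\Psi(t)\ge\min\{\Psi(0),\psi_0\}$. Singleton faces show that $\Psi\le y_+\delta$, so $\delta$ is bounded below.

If $\tau$ were finite, the two steps would confine the trajectory to a compact subset of $\mathcal K$, a contradiction. If $m=1$, then $\mathcal K$ is bounded, and Step 2 bounds the costs on $[0,\infty)$. ∎

### D.2 A negative minor implies loss of stability

Normalizing the $b_i$ preserves the signs of the principal minors of $M$. By Lemma 8, the normalized matrix has $\kappa<0$, with a positive left eigenvector on some set $\mathcal I$ after sign changes $\sigma_i$. A gain with $f_i=\sigma_i$ is a wall point with normal $\sigma_ib_i/\|b_i\|$. Apply Lemma 7. ∎

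### D.3 The threshold is sharp

Since $N\ge3$, we have $r\ge2$. It suffices to treat $N=r(r+1)/2$, because further agents can be isolated.

Let $\mathcal T$ be the space of traceless symmetric $r\times r$ matrices, of dimension $N-1$. It is spanned by the matrices $gv^\top+vg^\top$ with $g\perp v$: in the standard basis, use the pairs $(e_a,e_b)$ and $(e_a+e_b,e_a-e_b)$.

Choose $(g_i,z_i)_{i\le N}$ generically in $(\mathbb R^r\times\mathbb R^r)^N$, and set

$$
v_i=\|g_i\|^2z_i-\langle g_i,z_i\rangle g_i,\qquad T_i=g_iv_i^\top+v_ig_i^\top\in\mathcal T.
$$

Then any $r$ of the $g_i$ are independent, and any $N-1$ of the $T_i$ are independent. Indeed, each requirement is the nonvanishing of a polynomial that is not identically zero.

Each $g_i$ lies in the span of the others, and so does each $T_i$. Both families therefore have a linear dependence with all coefficients nonzero. Rescaling first the $g_i$ and then the $v_i$, we may assume $\sum_ig_i=0$ and $\sum_iT_i=0$.

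Let $G,V\in\mathbb R^{N\times r}$ have rows $g_i^\top,v_i^\top$. Then $\mathbf 1^\top G=0$, and $G^\top V$ is skew-symmetric. With $G^+=(G^\top G)^{-1}G^\top$, the matrix

$$
Z=VG^+-(VG^+)^\top-(G^+)^\top G^\top VG^+
$$

is skew-symmetric and satisfies $ZG=V$. Define

$$
W_0=Z+(I-GG^+)+a\mathbf 1\mathbf 1^\top,
$$

with $a>0$ so large that every entry is positive. Since $W_0G=V$ and $g_i\perp v_i$, Lemma 9 gives $\kappa_r(W_0)\le0$.

Suppose $H\in\mathbb R^{N\times(r-1)}$ has rows $h_i^\top$ with $\sum_j(W_0)_{ij}\langle h_i,h_j\rangle\le0$ for all $i$. The sum of these $N$ numbers is

$$
\operatorname{tr}(H^\top W_0H)=\|(I-GG^+)H\|^2+a\|\mathbf 1^\top H\|^2\ge0.
$$

So each of them vanishes, and $H=GE$ for some $E\in\mathbb R^{r\times(r-1)}$. Since $W_0H=VE$, their vanishing says that $g_i^\top EE^\top v_i=0$ for all $i$. Thus $EE^\top$ is orthogonal to $\mathcal T$ and is a multiple of the identity. Its rank is below $r$, so $E=0$ and $H=0$. By Lemma 9, $\kappa_{r-1}(W_0)>0$.

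By definition, $\kappa_d(W_0-\varepsilon I)=\kappa_d(W_0)-\varepsilon$. For small $\varepsilon>0$, the matrix $W_0-\varepsilon I$ has positive entries and $\kappa_{r-1}>0>\kappa_r$. Normalize its rows to obtain $W$.

For $m<r$, Lemma 8 shows that every matrix $(W_{ij}b_i^\top b_j)$ with nonzero $b_i\in\mathbb R^m$ is a P-matrix, so part 1 gives safety. For $m=r$, apply Theorem 2(3). ∎

## E Proof of Theorem 4

If $S\succeq0$, then $DW+W^\top D=2S$, and Theorem 1 gives safety. Suppose $S\not\succeq0$.

**Part 1.** Some principal minor of $S$, and hence of $W$, is negative. Lemma 8 gives $\kappa_1(W)<0$.

**Part 2.** Let $H$ be block diagonal, with $i$th block the Hessian of $C_i/D_i$ at its minimizer. By (F1), $H\succ0$. In the coordinates $D_iK_i$, the linearization of (3) is $-(S\otimes I)H$. This is similar to $-H^{1/2}(S\otimes I)H^{1/2}$, which has a positive eigenvalue by Sylvester's law of inertia.

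**Part 3.** For a scalar plant, put $f=Bk-A$, and let $p_\pm\ge Q$ be the values of $Q+Rk^2$ at $f=\pm1$. Partial fractions give

$$
C=-\frac R{B^2}+\frac{p_+}{2(1-f)}+\frac{p_-}{2(1+f)},\qquad\text{so}\qquad C''(k)\ge2QB^2.
$$

Let $\mu=\min_i2Q_iB_i^2/D_i>0$. For two trajectories $k,\tilde k$, the mean value theorem shows that $z=D(k-\tilde k)$ satisfies $\dot z=-SH(t)z$, where $H(t)\succeq\mu I$ is diagonal.

Let $-\beta$ be the negative eigenvalue of $S$ closest to zero, with unit eigenvector $w$. Suppose $z(0)=\zeta w$. Then $z(t)$ stays in the range of $S$. With $S^+$ the pseudoinverse, the quantity $\mathcal E=-z^\top S^+z$ satisfies

$$
\mathcal E(0)=\frac{\zeta^2}\beta,\qquad \mathcal E\le\frac{\|z\|^2}\beta,\qquad \dot{\mathcal E}=2z^\top H(t)z\ge2\mu\beta\,\mathcal E.
$$

Hence $\|z(t)\|\ge|\zeta|e^{\mu\beta t}$ while both trajectories exist.

The box $\mathcal K$ is bounded. So the open set of initial gains with $\tau>t$ meets each line parallel to $D^{-1}w$ in a set of diameter $O(e^{-\mu\beta t})$. By Fubini's theorem, its volume is $O(e^{-\mu\beta t})$, and $\tau<\infty$ almost everywhere. A trajectory with finite $\tau$ eventually leaves every compact subset of the box for good, so $\max_i|f_i|\to1$.

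**Neighborhoods.** For a partition, $S$ is a direct sum of all-ones matrices and is positive semidefinite. If the neighbor relation is not transitive, $S$ has the principal submatrix

$$
\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},
$$

whose determinant is $-1$. ∎

## F Proof of Proposition 5

By (F1), $\mathcal G=\{J\le2J_0\}$ is compact. Choose $\varrho>0$ so that its closed $\varrho$-neighborhood lies in $\mathcal K$. Let $\phi$ bound the operator norm of the Hessian of $J$ on this neighborhood, and let $\lambda$ bound $\|\nabla J\|$ on $\mathcal G$. Set $\eta_0=\min\{1/\phi,\ \varrho/(\lambda+1)\}$.

Suppose the current iterate lies in $\mathcal G$. Write $g=\nabla J$, and let $W_k$ act blockwise. The step has length at most $\varrho$. Using Taylor's theorem, $\eta\phi\le1$, and $W_k^2\preceq W_k$, the change in $J$ is at most

$$
-\eta\langle g,W_k(g+e)\rangle+\frac\eta2\langle g+e,W_k(g+e)\rangle
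=\frac\eta2\big(\langle e,W_ke\rangle-\langle g,W_kg\rangle\big)
\le\frac\eta2\|e\|^2.
$$

By induction, every iterate satisfies $J\le J_0+\frac\eta2\sum_k\|e^{(k)}\|^2\le2J_0$. ∎
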